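# Martingale control variates versus independent sampling: dimension-free variance bounds for nearly non-expansive Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be an additive functional of $n$ steps of a Markov chain in $\mathbb R^d$, and let $V$ be the variance that $S$ would have if its summands were independent. We compare $V$ with the variance left by martingale control variates with exact coefficients, assuming only that the summands are square integrable. For chains built from 1-Lipschitz maps and isotropic Gaussian noise, Hermite control variates of order $K$ leave at most $V\sum_{j=0}^{n-1}(1+(K+1)j)^{-1}$. For every $n$ and $K$, this is the best constant valid in all dimensions. Our main theorem uses only $d$ linear control variates and covers general kernels under one-step Poincaré, smoothing and approximate non-expansion conditions. For uniformly elliptic Euler schemes with step $\gamma$, a Lipschitz diffusion matrix and a drift that is Lipschitz up to a bounded measurable term, it gives the bound $C(V+\gamma\,\mathsf{Var}\,S)$. Here $C$ does not depend on $d$ or $n$, and no convexity, reversibility or ergodicity is needed. Under bounds on three derivatives of the log-density, an analogous result holds for the asymptotic variance of Random Walk Metropolis with $\gamma$ of order $1/d$.

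## 1 Introduction

Expectations under a high-dimensional distribution are usually computed by averaging a function $f$ along a Markov chain $(X_p)$. The variance of such an average is the variance of independent sampling multiplied by an autocorrelation time $\tau$. For Langevin-type algorithms with step size $\gamma$, the factor $\tau$ is typically at least of order $1/\gamma$, and it is much larger for ill-conditioned or multimodal targets. A basic question about a variance reduction method is how much of this factor it removes.

Control variates for Markov chains are mostly derived from the Poisson equation, see Henderson and Glynn (2002), Dellaportas and Kontoyiannis (2012) and Brosse et al. (2018). If the score of the target is known, one can use Stein control variates. Their convergence rates require smooth integrands and deteriorate with the dimension (Oates et al., 2019; Belomestny et al., 2024). For simulated diffusions, Newton (1994) proposed to subtract a discretized stochastic integral against the driving noise.

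Belomestny, Moulines and Samsonov (2022) developed this idea for general chains. They expand each martingale increment of the average in an orthonormal basis of functions of the innovation and subtract the leading terms. The invariant distribution need not be known. For the Euler scheme they prove a variance bound of order $\gamma^{K-2}/n$ with $(K+1)^d-1$ Hermite polynomials, so their bound shows a gain once $3^d-1$ polynomials are used. It requires a Lipschitz, strongly monotone drift and bounded mixed derivatives, up to order $Kd$, of both $f$ and the drift. The dependence of the constant on $d$ is not tracked. The size of Hermite dictionaries is still an obstacle in recent constructions (Liu et al., 2026).

In this paper we show that the $d$ linear terms already do most of the work, for every square-integrable $f$. Let $\tau_1$ be the autocorrelation time that remains after they are subtracted. Theorem 2 bounds $\tau_1$ for general kernels satisfying one-step Poincaré, smoothing and approximate non-expansion conditions. For Gaussian noise we obtain the following results.

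- If the chain is built from 1-Lipschitz maps and isotropic noise, then $\tau_1\le 1+\frac13+\dots+\frac1{2n-1}$. This is the best dimension-free constant, and we find the best constant for every order $K$ (Theorem 3).
- For uniformly elliptic Euler schemes with Lipschitz coefficients, $\tau_1\le C(1+\gamma\tau)$. A bounded measurable term may be added to the drift (Theorem 4).
- For additive noise, an $L$-Lipschitz and $m$-strongly monotone drift, and $\gamma\le m/L^2$, we have $\tau_1\le C\log(2+L/m)$ (Corollary 5).
- For stationary Random Walk Metropolis with $\gamma$ of order $1/d$, asymptotically $\tau_1\le C(1+\tau/d)$. This assumes bounds on three derivatives of the log-density and a square-integrable solution of the Poisson equation (Theorem 6).

Like the variance theorem of Belomestny et al. (2022), these results concern exact coefficients. We do not analyze the cost of estimating them, and we do not treat degenerate noise.

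The remaining variance plays the role of the squared Hessian of a solution of the Poisson equation. For reversible diffusions that Hessian is controlled by Bochner's identity (Bakry et al., 2014; Da Prato and Lunardi, 2014), which is not available here. We borrow three ideas instead. Time-weighted estimates of second derivatives are familiar from discrete hedging (Gobet and Temam, 2001; Geiss, 2002). Bounding Riesz transforms by commuting the gradient with the semigroup is the method of Bakry (1987). The link between square-root estimates and functional calculus on gradients appears in Arendt (2004, Section 5.5) and, for non-symmetric Gaussian generators, in Maas and van Neerven (2009). We carry these ideas out in discrete time, for the marginal laws of a chain whose kernel need not be continuous in its starting point.

Section 2 introduces the setting and Section 3 the control variates. Section 4 states the general bound, and Section 5 the results for Gaussian noise. Section 6 shows by examples that the terms of the general bound are needed. Proofs are collected in Section 7.

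## 2 Setup

Let $(X_p)_{0\le p\le n}$ be a Markov chain in $\mathbb R^d$ with $X_0=x$ and transition kernels $Q_1,\dots,Q_n$. Each $Q_p(y,\cdot)$ is assumed to have a Lebesgue density and a finite second moment. For measurable $f_p:\mathbb R^d\to\mathbb R$ with $\mathsf E f_p^2(X_p)<\infty$, put
$$
S=\sum_{p=1}^n f_p(X_p),\qquad V=\sum_{p=1}^n\mathsf{Var}\,f_p(X_p),\qquad \tau=\frac{\mathsf{Var}\,S}{V}.
$$
We exclude the trivial case $V=0$. If $f_p=f$ for all $p$, then $S/n$ is the usual ergodic average.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. The vectors $Z,Z_1,Z_2,\dots$ are independent and standard Gaussian.

**Example 2.1 (Euler scheme).** A diffusion with drift $-b$ and invertible diffusion matrix $\sigma$ is approximated by
$$
X_p=X_{p-1}-\gamma b(X_{p-1})+\sqrt\gamma\,\sigma(X_{p-1})Z_p. \tag{1}
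$$
For $\sigma=\mathrm I$ and a gradient drift, this is the Unadjusted Langevin Algorithm (ULA).

**Example 2.2 (Non-expansive maps).** Consider
$$
X_p=F_p(X_{p-1})+\sqrt\gamma\,Z_p,\qquad F_p \text{ 1-Lipschitz}. \tag{2}
$$
One may take for $F_p$ the proximal map of any convex potential, or a gradient step of size at most $2/L$ for a convex potential with $L$-Lipschitz gradient. Composing with the projection onto a closed convex set gives the projected Langevin algorithm, observed just before each projection. The random walk shows that $\tau$ can be of order $n$ in this class.

**Example 2.3 (Random Walk Metropolis).** Let $\pi\propto \mathrm e^{-W}$ be a probability density and let
$$\alpha(y,z)=\exp\{-(W(y+\sqrt\gamma z)-W(y))_+\}.$$
The RWM chain is
$$
X_p=X_{p-1}+\sqrt\gamma\,I_pZ_p, \tag{3}
$$
where, given the past and $Z_p$, the variable $I_p$ is Bernoulli with parameter $\alpha(X_{p-1},Z_p)$. Its kernel has an atom, so we shall apply our results to the chain of accepted moves.

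## 3 Martingale representation

Define $u_n=f_n$ and $u_p=f_p+Q_{p+1}u_{p+1}$ for $p<n$. By telescoping,
$$
S-\mathsf ES=\sum_{p=1}^n\{u_p(X_p)-Q_pu_p(X_{p-1})\}. \tag{4}
$$
For scalar or vector-valued $h$, let $\mathrm{sd}_p(h)(y)$ be the standard deviation of $h$ under $Q_p(y,\cdot)$. For scalar $h$, let
$$
\mathrm{res}_p(h)(y)=\min_{c\in\mathbb R,\ a\in\mathbb R^d}\int\{h(y')-c-\langle a,y'\rangle\}^2\,Q_p(y,\mathrm dy').
$$
Denote by $a_p(y)$ the minimizing vector for $h=u_p$. The *first-order control variate* is
$$
M=\sum_{p=1}^n\langle a_p(X_{p-1}),\zeta_p\rangle,\qquad \zeta_p=X_p-\mathsf E[X_p\mid X_{p-1}]. \tag{5}
$$

**Proposition 1.** *We have $\mathsf EM=0$ and*
$$
\mathsf{Var}\,S=\sum_{p=1}^n\mathsf E\,\mathrm{sd}_p^2(u_p)(X_{p-1}),\qquad
\mathsf{Var}(S-M)=\sum_{p=1}^n\mathsf E\,\mathrm{res}_p(u_p)(X_{p-1})\le\mathsf{Var}\,S .
$$
*If $\widehat M$ is defined by (5) with other coefficients $\widehat a_p$ and has square-integrable terms, then*
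$$
\mathsf{Var}(S-\widehat M)=\mathsf{Var}(S-M)+\sum_{p=1}^n\mathsf E\langle(\widehat a_p-a_p)(X_{p-1}),\zeta_p\rangle^2 .
$$

*Proof.* The terms of (4) and (5) are martingale increments. Given $X_{p-1}$, the $p$th term of (5) is the orthogonal projection of the $p$th term of (4) on the span of the coordinates of $\zeta_p$. ∎

We put $\tau_1=\mathsf{Var}(S-M)/V$.

For the chains (1) and (2), let $\mathbf H_{\mathbf k}(z)=\prod_iH_{k_i}(z_i)$ be the normalized Hermite polynomials, and let $|\mathbf k|=\sum_ik_i$. Expanding the terms of (4) gives the representation of Belomestny et al. (2022):
$$
S-\mathsf ES=\sum_{p=1}^n\sum_{\mathbf k\ne0}\mathsf E[u_p(X_p)\mathbf H_{\mathbf k}(Z_p)\mid X_{p-1}]\,\mathbf H_{\mathbf k}(Z_p).
$$
Let $M^{(K)}$ be the part of this sum with $|\mathbf k|\le K$, and let $\bar M^{(K)}$ be the part with $\max_ik_i\le K$. The latter is the control variate used in that paper. We have $M=M^{(1)}$ and, by orthogonality, for $K\ge1$,
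$$
\mathsf{Var}(S-\bar M^{(K)})\le\mathsf{Var}(S-M^{(K)})\le\mathsf{Var}(S-M).
$$

## 4 Variance bound for first-order control variates

We compare $Q_p$ with auxiliary Markov kernels $P_p$ that map bounded measurable functions to Lipschitz functions. Often $P_p=Q_p$, and the extra freedom serves to treat irregular chains. The following inequalities are required for all $p$. Those involving $\nabla P_ph$ are required at almost every point, and the others at every point.

**H1.** There are $s>0$ and $\kappa\ge1$ such that
$$
\mathrm{sd}_p(h)\le\kappa s\,(Q_p|\nabla h|^2)^{1/2}\ \text{ for Lipschitz } h,\qquad
s\,|\nabla P_ph|\le\kappa\,\mathrm{sd}_p(h)\ \text{ for bounded } h .
$$

**H2.** There is $\delta\in[0,1]$ such that $|P_ph-Q_ph|\le\sqrt\delta\,\mathrm{sd}_p(h)$ for bounded $h$, and, for bounded Lipschitz $h$,
$$
|\nabla P_ph|\le(1+\delta)|Q_p\nabla h|+\sqrt\delta\,\mathrm{sd}_p(\nabla h).
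$$

**H3.** There are $\varepsilon\ge0$ and constant matrices $U_p$ with $\|U_p\|_{\rm op}\le1$ such that, for bounded Lipschitz $h$,
$$
|\nabla P_ph-U_pQ_p\nabla h|\le\varepsilon|Q_p\nabla h|+\sqrt\delta\,\mathrm{sd}_p(\nabla h).
$$

Assumption H1 says that one step spreads and smooths on the same scale $s$. The parameter $\delta$ measures expansion and irregularity, and $\varepsilon$ measures nonlinearity. Note that H2 implies H3 with $U_p=0$ and $\varepsilon=2$.

**Theorem 2.** *Assume H1, H2 and H3. Then*
$$
\mathsf{Var}(S-M)\le C\,\big(V+\delta\,\mathsf{Var}\,S\big)\,\log\Big(2+\frac{\varepsilon\tau}{1+\delta\tau}\Big), \tag{6}
$$
*where $C$ depends only on $\kappa$. In particular, if $\varepsilon\le\delta$, the logarithm is at most $\log 3$.*

*Proof.* See Section 7.2. ∎

**Example 4.1 (Additive noise).** Let $X_p=F_p(X_{p-1})+\xi_p$, where $F_p$ is $(1+\delta)$-Lipschitz and the $\xi_p$ are i.i.d. with a positive $C^1$ density $q$. Suppose that $q$ satisfies a Poincaré inequality with constant $s^2$, and that $\mathsf E\langle e,\nabla\log q(\xi_1)\rangle^2\le J/s^2$ for unit vectors $e$. Take $P_p=Q_p$. Then
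$$
\nabla Q_ph(y)=-\nabla F_p(y)^{\top}\mathsf E[h(F_p(y)+\xi_1)\nabla\log q(\xi_1)],
$$
and this equals $\nabla F_p(y)^\top Q_p\nabla h(y)$ when $h$ is also Lipschitz. Since the score is centered, H1 and H2 hold with $\kappa=\max\{1,(1+\delta)\sqrt J\}$. Assumption H3 holds if $y\mapsto F_p(y)-U_p^\top y$ is $\varepsilon$-Lipschitz. For noise with i.i.d. coordinates, $J$ does not depend on $d$. For isotropic Gaussian noise, $J=1$.

**Discussion.** All the assumptions concern a single step, and the chain may be metastable or transient. If $\delta=0$, the autocorrelation time is replaced by its logarithm at worst. If $\varepsilon\le\delta$, it is multiplied by a factor of order $\delta$, until the level of independent sampling is reached.

## 5 Gaussian noise model

For non-expansive maps the worst case can be computed exactly.

**Theorem 3.** *For the chain (2) and all $n,K\ge1$,*
$$
\mathsf{Var}(S-M^{(K)})\le C_{n,K}\,V,\qquad C_{n,K}=\sum_{j=0}^{n-1}\frac1{1+(K+1)j}\le1+\frac{1+\log n}{K+1}.
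$$
*No smaller constant is valid for all $d$, $(F_p)$ and $(f_p)$, even if $M^{(K)}$ is replaced by $\bar M^{(K)}$.*

*Proof.* See Section 7.3. ∎

For Euler schemes, Theorem 2 removes the logarithm and the non-expansion requirement, at the price of a term of order $\gamma\,\mathsf{Var}\,S$.

**Theorem 4.** *Consider the chain (1) with measurable $b$. Suppose that the singular values of $\sigma$ lie in $[1,\kappa_0]$, and that for all $y,y'$*
$$
|b(y)-b(y')|\le B+L|y-y'|,\qquad|\sigma(y)-\sigma(y')|\le\sqrt L\,|y-y'| .
$$
*Then, for every $\gamma>0$,*
$$
\mathsf{Var}(S-M)\le C\,V+C\gamma(L+B^2)\,\mathsf{Var}\,S,
$$
*where $C$ depends only on $\kappa_0$.*

*Proof.* See Section 7.4. ∎

Under the structural assumptions of Belomestny et al. (2022), and without their smoothness assumptions, only the logarithm of the condition number remains.

**Corollary 5.** *Consider (1) with $\sigma=\mathrm I$. Suppose that $b$ is $L$-Lipschitz and that $\langle b(y)-b(y'),y-y'\rangle\ge m|y-y'|^2$ for some $m>0$ and all $y,y'$. If $0<\gamma\le m/L^2$, then*
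$$
\mathsf{Var}(S-M)\le C\log(2+L/m)\,V
$$
*with a universal constant $C$.*

*Proof.* See Section 7.5. ∎

We now turn to the RWM chain (3), started from $\pi$, with kernel $Q$ and $f_p=f$. Suppose that $f-\pi(f)=u-Qu$ for some $u\in\mathrm L^2(\pi)$. In (5) we use the centered accepted steps
$$
\zeta_p=I_p\{Z_p-\mu(X_{p-1})\},\qquad\mu(y)=\frac{\mathsf E[Z\alpha(y,Z)]}{\mathsf E\,\alpha(y,Z)},
$$
and we let $a_p(y)=a(y)$ be the coefficient of the linear regression of $u(X_1)$ on $\zeta_1$ given $X_0=y$.

**Theorem 6.** *In this setting, suppose that $W\in C^3(\mathbb R^d)$ satisfies*
$$
|\nabla W|^2\le Ld,\qquad\|\nabla^2W\|_{\rm op}\le L,\qquad|\nabla\Delta W|^2\le L^3d,
$$
*and that $0<\gamma\le1/(Ld)$. Then, with a universal constant $C$,*
$$
\lim_{n\to\infty}\frac{\mathsf{Var}(S-M)}n\le C\,\mathsf{Var}_\pi f+C\gamma L\lim_{n\to\infty}\frac{\mathsf{Var}\,S}n .
$$

*Proof.* See Section 7.6. ∎

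**Remark 7.** The conditions hold with $L$ independent of $d$ if $W$ is a sum of one-site and pair terms on a graph of bounded degree, with uniformly bounded derivatives of orders one to three. The order $\gamma\asymp1/d$ is that of the optimal scaling of Roberts et al. (1997). Whenever the autocorrelation time is $O(d)$, Theorem 6 reduces it to $O(1)$. Mijatović and Vogrinc (2019) obtained variance $O(\log d)$ with more explicit control variates, for product targets and functions of finitely many coordinates.

## 6 Examples

All three examples have the form $X_p=F_p(X_{p-1})+Z_p$ with $X_0=0$.

### 6.1 The term $V$

Let the $F_p$ be arbitrary and take $f_p(y)=f(y)=\cos(\omega y_1)$. As $\omega\to\infty$, the function $Q_pf$ and each conditional Hermite coefficient of $f(X_p)$ tend to zero uniformly, while $Q_pf^2\to1/2$ uniformly. Hence $V$, $\mathsf{Var}\,S$ and $\mathsf{Var}(S-\bar M^{(K)})$ all tend to $n/2$. For no such chain does a fixed order $K$ beat independent sampling uniformly in $f$.

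### 6.2 The term $\delta\,\mathsf{Var}\,S$

Let $d=1$, $0<\delta\le1$ and $F_p(y)=(1+\delta)y$. Then H1–H3 hold with $\kappa=2$ and $\varepsilon=\delta$. Put $t_l=(1+\delta)^{-l}$ and $f_p(y)=t_p^2y^2$, so that $f_p(X_p)=(\sum_{l\le p}t_lZ_l)^2$. As $n\to\infty$,
$$
V=O(n),\qquad\mathsf{Var}\,S\sim2n^2\Big(\sum_{l\ge1}t_l^2\Big)^2,\qquad\mathsf{Var}(S-M)\sim2n^2\sum_{l\ge1}t_l^4 .
$$
Therefore
$$
\frac{\mathsf{Var}(S-M)}{\mathsf{Var}\,S}\to\frac{(1+\delta)^2-1}{(1+\delta)^2+1}\ge\frac\delta2 .
$$

### 6.3 The logarithm

When $\varepsilon$ is of order one, the logarithm is needed even for a homogeneous, uniformly ergodic chain and a fixed $f$. On $\mathbb R^{N+1}$, with $N\ge2$, let
$$
F_p(y_0,\dots,y_N)=(0,|y_0|,y_1,\dots,y_{N-1}),\qquad f(y)=\sum_{i=1}^Ny_i/i .
$$
The map is 1-Lipschitz, so $\delta=0$. The chain is stationary after $N+1$ steps. Its coordinates $i=1,\dots,N$ are then independent with variances $v+i$, where $v=1-2/\pi$. Put $h_j=\sum_{i=j}^N1/i$. As $n\to\infty$,
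$$
\frac Vn\to\sum_{i=1}^N\frac{v+i}{i^2},\qquad\frac{\mathsf{Var}(S-M)}n\to vh_1^2,\qquad\frac{\mathsf{Var}\,S}n\to vh_1^2+\sum_{j=1}^Nh_j^2\asymp N .
$$
In the limit, $\tau\asymp N/\log N$ and $\tau_1\asymp\log N$.

## 7 Proofs

### 7.1 Notations

We work with sequences $h=(h_1,\dots,h_n)$ of scalar, vector or matrix-valued functions on $\mathbb R^d$. Gradients are taken termwise. Define the Hilbert seminorms
$$
\|h\|^2=\sum_{p=1}^n\mathsf E|h_p(X_p)|^2,\qquad[h]^2=\sum_{p=1}^n\mathsf E\,\mathrm{sd}_p^2(h_p)(X_{p-1}),
$$
and, for scalar $h$,
$$
[h]_1^2=\sum_{p=1}^n\mathsf E\,\mathrm{res}_p(h_p)(X_{p-1}).
$$
The kernels $Q_p$ have densities, and H2 implies $P_p(y,\cdot)\ll Q_p(y,\cdot)$. Functions defined only almost everywhere therefore cause no ambiguity.

Set $(Qh)_p=Q_{p+1}h_{p+1}$ for $p<n$ and $(Qh)_n=0$, and define $P$ in the same way. Both operators are nilpotent, so every power series in them is a finite sum. The conditional variance formula gives
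$$
\|Qh\|^2+[h]^2\le\|h\|^2. \tag{7}
$$
We center the $f_p$. With $f=(f_p)$ and $u=(u_p)$, Proposition 1 then reads
$$
u=f+Qu,\qquad\|f\|^2=V,\qquad[u]^2=\mathsf{Var}\,S,\qquad[u]_1^2=\mathsf{Var}(S-M).
$$
For fixed $n$, all the variances considered are continuous in $f$ with respect to $\|\cdot\|$. In Sections 7.2, 7.3 and 7.5 we may thus assume that $f$ is bounded.

We shall use the expansions
$$
(1-z)^{1/2}=1-\sum_{k\ge1}\beta_kz^k,\qquad(1-z)^{-1/2}=\sum_{j\ge0}c_jz^j, \tag{8}
$$
in which $\beta_k>0$, $\sum_k\beta_k=1$ and $c_j=\sum_{k>j}\beta_k$.

### 7.2 Proof of Theorem 2

Rescale the state space so that $s=1$. By H1,
$$
\|\nabla Ph\|\le\kappa[h],\qquad[h]\le\kappa\|\nabla h\|,\qquad[h]_1\le\kappa[\nabla h]. \tag{9}
$$
The first inequality holds for bounded $h$ and the others for Lipschitz $h$. To get the third, apply H1 at the point $y$ to $h_p-\langle Q_p\nabla h_p(y),\cdot\rangle$.

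Put $T=P/(1+2\delta)$. For $a,b\ge0$, the Cauchy–Schwarz inequality gives
$$
\big((1+\delta)a+\sqrt\delta\,b\big)^2\le\big((1+\delta)^2+2\delta\big)(a^2+b^2/2)\le(1+2\delta)^2(a^2+b^2/2).
$$
Together with H2 and (7), this yields
$$
\|Th\|^2+\tfrac12[h]^2\le\|h\|^2,\qquad\|\nabla Th\|^2+\tfrac12[\nabla h]^2\le\|\nabla h\|^2, \tag{10}
$$
for bounded and for bounded Lipschitz $h$, respectively. Summing over coordinates extends (10) and the first two inequalities in (9) to vector-valued $h$. By telescoping,
$$
\sum_{k\ge0}[T^kh]^2\le2\|h\|^2,\qquad\sum_{k\ge0}[\nabla T^kh]^2\le2\|\nabla h\|^2. \tag{11}
$$
Apply the second bound to $h=PT^jg$ and sum over $j$. By (9) and the first bound, for every bounded $g$,
$$
\sum_{k\ge0}(k+1)[\nabla T^kPg]^2\le2\kappa^2\sum_{j\ge0}[T^jg]^2\le4\kappa^2\|g\|^2. \tag{12}
$$

For $\lambda\in(0,1]$ write $T_\lambda=(1-\lambda)T$. Estimate (12) bounds $[\nabla(\mathrm I-T_\lambda)^{-1}Pg]$ only up to a factor of order $\sqrt{\log(2/\lambda)}$. The next lemma removes this factor. Put $C_0=2+\pi\kappa^2$ and $C_1=16C_0^2$.

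**Lemma 8.** *If $\lambda\in(0,1]$ and $\lambda\ge\max(\varepsilon,C_1\delta)$, then for every bounded scalar $g$,*
$$
[\nabla(\mathrm I-T_\lambda)^{-1}Pg]\le4\pi\kappa C_0\|g\| .
$$

*Proof.* Write $A=\mathrm I-T_\lambda$. On sequences of vector fields define $G$ by $(Gv)_p=U_{p+1}(T_\lambda v)_p$ for $p<n$ and $(Gv)_n=0$. The matrices $U_p$ are constant contractions. Hence $G$ satisfies (10) and (11) in place of $T$, and $\|\nabla Gv\|\le\kappa[v]$. The same is true of $T_\lambda$.

*Step 1: first derivatives.* The operator $T_\lambda$ is a contraction for the seminorm $\|\nabla\,\cdot\,\|$ on bounded Lipschitz sequences. Lemma 9 below, followed by (9) and (11), gives
$$
\|\nabla A^{-1/2}Pg\|^2\le\frac{\pi^2}2\sum_{k\ge0}\|\nabla PT_\lambda^kg\|^2\le\pi^2\kappa^2\|g\|^2. \tag{13}
$$
In the same way, $\|\nabla(\mathrm I-G)^{-1/2}Gv'\|\le\pi\kappa\|v'\|$ for bounded fields $v'$.

Given a bounded field $v$, take $v'=(\mathrm I-G)^{1/2}v$. Then
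$$v=(\mathrm I-G)^{1/2}v'+(\mathrm I-G)^{-1/2}Gv'.$$
By (7) and (8), the seminorm $[\,\cdot\,]$ of the first term is at most $2\|v'\|$. By (9), that of the second is at most $\pi\kappa^2\|v'\|$. Therefore
$$
[v]\le C_0\|(\mathrm I-G)^{1/2}v\|. \tag{14}
$$

*Step 2: commuting the gradient with the square root.* Let $\Lambda$ be the least constant such that
$$
[\nabla h]\le\Lambda\|\nabla A^{1/2}h\|\quad\text{for all bounded Lipschitz scalar } h. \tag{15}
$$
Writing $h=A^{-1/2}A^{1/2}h$ and using (8) and (10), we get
$$
\|\nabla h\|\le\sum_{j\ge0}c_j(1-\lambda)^j\|\nabla A^{1/2}h\|=\lambda^{-1/2}\|\nabla A^{1/2}h\|. \tag{16}
$$
In particular $\Lambda$ is finite.

Let $Dh=\nabla T_\lambda h-G\nabla h$. By H3 and the first part of H2,
$$
\|Dh\|\le\varepsilon\|\nabla h\|+2\sqrt\delta\,[\nabla h].
$$
Apply this to $T_\lambda^jh$. By (15), (16) and (10),
$$
\|DT_\lambda^jh\|\le(\varepsilon\lambda^{-1/2}+2\Lambda\sqrt\delta)(1-\lambda)^j\|\nabla A^{1/2}h\| .
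$$
Since $\nabla T_\lambda^k-G^k\nabla=\sum_{j=0}^{k-1}G^{k-1-j}DT_\lambda^j$, the expansions (8) give
$$
\begin{aligned}
\|(\mathrm I-G)^{1/2}\nabla h-\nabla A^{1/2}h\|&\le\sum_{k\ge1}\beta_k\sum_{j<k}\|DT_\lambda^jh\|=\sum_{j\ge0}c_j\|DT^j_\lambda h\|\\
&\le\big(\varepsilon/\lambda+2\Lambda\sqrt{\delta/\lambda}\big)\|\nabla A^{1/2}h\| .
\end{aligned}
$$
Now apply (14) to $v=\nabla h$. By the minimality of $\Lambda$ and the assumption on $\lambda$,
$$
\Lambda\le C_0\big(1+\varepsilon/\lambda+2\Lambda\sqrt{\delta/\lambda}\big)\le2C_0+\Lambda/2 .
$$
Thus $\Lambda\le4C_0$. The lemma follows from (15) with $h=A^{-1}Pg$ and from (13). ∎

We return to the theorem. We may assume $\mathsf{Var}\,S>0$. Put $\eta=\delta+1/\tau$, so that (6) becomes
$$[u]_1^2\le C\eta[u]^2\log(2+\varepsilon/\eta).$$
This is immediate if $\eta>1$, so let $\eta\le1$.

Set $g=u-Pu=f+(Q-P)u$. By H2,
$$
\|g\|\le\|f\|+\sqrt\delta\,[u]\le2\sqrt\eta\,[u]. \tag{17}
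$$
The sequence $w=Pu$ is bounded and Lipschitz, and $u=g+w$. By (9),
$$
[u]_1\le\|g\|+\kappa[\nabla w],\qquad\|\nabla w\|\le\kappa[u]. \tag{18}
$$
For $t\in(0,1]$ let $w_t=(\mathrm I-T_t)^{-1}Pg$. Choose $\lambda=\min\{1,\max(\varepsilon,C_1\eta)\}$, so that $\lambda\ge\eta$. We bound the three terms of
$$w=(w-w_\eta)+(w_\eta-w_\lambda)+w_\lambda .$$

For the first term, the identity $w=Pg+(1+2\delta)Tw$ gives
$$w-w_\eta=(\eta+2\delta)\sum_{k\ge0}(1-\eta)^kT^{k+1}w.$$
We have $\delta\le\eta$ and $\sum_k(1-\eta)^{2k}\le1/\eta$. By Cauchy–Schwarz, (11) and (18),
$$
[\nabla(w-w_\eta)]\le3\sqrt{2\eta}\,\|\nabla w\|\le5\kappa\sqrt\eta\,[u].
$$

For the second term, the numbers $d_k=(1-\eta)^k-(1-\lambda)^k$, $k\ge1$, lie in $[0,1]$. Hence
$$\sum_{k\ge1}\frac{d_k^2}{k+1}\le\sum_{k\ge1}\frac{d_k}k=\log\frac\lambda\eta .$$
By Cauchy–Schwarz and (12),
$$
[\nabla(w_\eta-w_\lambda)]\le\sum_{k\ge1}d_k[\nabla T^kPg]\le2\kappa\|g\|\sqrt{\log(\lambda/\eta)} .
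$$

For the third term, $[\nabla w_\lambda]\le4\pi\kappa C_0\|g\|$. This is Lemma 8 if $\lambda<1$. If $\lambda=1$, then $w_\lambda=Pg$ and the bound follows from (9).

Finally, $\lambda/\eta\le\max(\varepsilon/\eta,C_1)$. Inserting the three bounds and (17) into (18) proves (6). ∎

### 7.3 Proof of Theorem 3

Rescale so that $\gamma=1$.

*Upper bound.* For a scalar sequence $h$ let $\widehat h_{p,\mathbf k}=\mathsf E[h_p(X_p)\mathbf H_{\mathbf k}(Z_p)\mid X_{p-1}]$, and put
$$
\mathcal D(h)=\sum_{p=1}^n\sum_{|\mathbf k|=1}\mathsf E\,\widehat h_{p,\mathbf k}^{\,2},\qquad[h]_K^2=\sum_{p=1}^n\sum_{|\mathbf k|>K}\mathsf E\,\widehat h_{p,\mathbf k}^{\,2}.
$$
Then $[h]^2\ge\mathcal D(h)+[h]_K^2$ and $\mathsf{Var}(S-M^{(K)})=[u]_K^2$.

For bounded $h$ we have $\nabla Q_ph_p(y)=\nabla F_p(y)^\top\mathsf E[h_p(F_p(y)+Z)Z]$ almost everywhere. Hence $\|\nabla Qh\|^2\le\mathcal D(h)$. For Lipschitz $g$, the Hermite expansion of the gradient gives
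$$
\|\nabla g\|^2=\sum_{p}\sum_{\mathbf k}|\mathbf k|\,\mathsf E\,\widehat g_{p,\mathbf k}^{\,2}\ge\mathcal D(g)+(K+1)[g]_K^2 .
$$
Taking $g=Qh$, we obtain $\mathcal D(h)\ge\mathcal D(Qh)+(K+1)[Qh]_K^2$. Iterating this inequality yields
$$
[Q^if]^2\ge[Q^if]_K^2+(K+1)\sum_{j>i}[Q^jf]_K^2 .
$$
By (7), the left-hand sides sum over $i\ge0$ to at most $V$. Therefore
$$
\sum_{j=0}^{n-1}\big(1+(K+1)j\big)[Q^jf]_K^2\le V .
$$
Since $[u]_K\le\sum_{j=0}^{n-1}[Q^jf]_K$, Cauchy–Schwarz gives $[u]_K^2\le C_{n,K}V$.

*Optimality.* Let $\Psi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, let $e_1$ be the first basis vector, and put $t_j=(1+(K+1)j)^{-1}$. Take
$$
F_1=0,\qquad F_2(y)=\Psi(y)e_1,\qquad F_p(y)=y\quad(p\ge3),
$$
together with $f_1=\Psi$ and $f_p(y)=t_{p-1}y_1$ for $p\ge2$. Then $S$ equals $C_{n,K}\Psi(Z_1)$ plus a linear function of $Z_2,\dots,Z_n$, and
$$V=\sum_{j=0}^{n-1}t_j^2\big(\mathsf{Var}\,\Psi(Z)+j\big).$$

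By Lemma 11, we can choose $d$ and $\Psi$ so that $\Psi(Z)$ is arbitrarily close in $\mathrm L^2$ to $\Psi_0(Z)$, where
$$
\Psi_0(z)=\frac1{\sqrt{(K+1)d}}\sum_{i=1}^dH_{K+1}(z_i). \tag{19}
$$
The variable $\Psi_0(Z)$ has variance $1/(K+1)$ and is orthogonal to every $\mathbf H_{\mathbf k}(Z)$ with $\max_ik_i\le K$. Along such a sequence of choices,
$$
V\to\frac{C_{n,K}}{K+1},\qquad\mathsf{Var}(S-\bar M^{(K)})\to\frac{C_{n,K}^2}{K+1}.
$$
The ratio tends to $C_{n,K}$. ∎

### 7.4 Proof of Theorem 4

We first find a $2L$-Lipschitz map $b_0$ with $|b-b_0|\le4B$. If $B=0$ take $b_0=b$, and if $L=0$ take $b_0=b(0)$. Otherwise, $b$ is $2L$-Lipschitz on a maximal $(B/L)$-separated subset of $\mathbb R^d$. By Kirszbraun's theorem this restriction extends to a $2L$-Lipschitz map $b_0$ on $\mathbb R^d$. Every point is within $B/L$ of the subset, so $|b-b_0|\le2B+2B$.

Put $\delta_0=16\gamma(L+B^2)$. Since $\mathsf{Var}(S-M)\le\mathsf{Var}\,S$, we may assume that $\delta_0$ is below a small universal constant. Fix $y$ and define
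$$
F(y)=y-\gamma b_0(y),\qquad Y=F(y)+\sqrt\gamma\,\sigma(y)Z,\qquad P_ph(y)=\mathsf Eh(Y).
$$
Let $\theta=-\sqrt\gamma\,\sigma(y)^{-1}(b-b_0)(y)$ and $\ell=\exp(\langle\theta,Z\rangle-|\theta|^2/2)$. Then $|\theta|^2\le\delta_0$ and $Q_ph(y)=\mathsf E[h(Y)\ell]$.

Let $h$ be bounded and $\phi(Z)$ centered, both scalar or both vector-valued. Subtracting $Q_ph(y)$ from $h$ and using Cauchy–Schwarz gives
$$
|\mathsf E\langle h(Y),\phi(Z)\rangle|\le\mathrm{sd}_p(h)(y)\,\big(\mathsf E[|\phi(Z)|^2/\ell]\big)^{1/2}. \tag{20}
$$
For $\phi=1-\ell$, the expectation on the right is $\mathrm e^{|\theta|^2}-1\le2\delta_0$. Hence
$$
|P_ph-Q_ph|\le\sqrt{2\delta_0}\,\mathrm{sd}_p(h), \tag{21}
$$
and summing over coordinates extends this to vector-valued $h$.

A polynomial $\phi$ of degree at most two satisfies $\mathsf E\phi^4(Z)\le81(\mathsf E\phi^2(Z))^2$ by Gaussian hypercontractivity, and $\mathsf E\ell^{-2}=\mathrm e^{3|\theta|^2}\le\mathrm e^3$. So, if the coordinates of $\phi$ are such polynomials, the last factor in (20) is at most $7(\mathsf E|\phi(Z)|^2)^{1/2}$.

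We verify H1 with $s=\sqrt\gamma$. Its first part is the Gaussian Poincaré inequality, with constant $\kappa_0$. For bounded $h$, the function $P_ph(y)$ is a smooth function of $(F(y),\sigma(y))$ and is thus locally Lipschitz. At points where $F$ and $\sigma$ are differentiable, and for unit vectors $e$, we have $\partial_eP_ph(y)=\mathsf E[h(Y)\phi_e(Z)]$ with
$$
\phi_e(z)=\gamma^{-1/2}\langle\sigma^{-1}\partial_eF,z\rangle+\langle z,\sigma^{-1}(\partial_e\sigma)z\rangle-\operatorname{tr}(\sigma^{-1}\partial_e\sigma).
$$
This polynomial is centered, and $\gamma\,\mathsf E\phi_e^2(Z)\le(1+2\gamma L)^2+2\gamma L\le4$. By (20), $\sqrt\gamma\,|\nabla P_ph|\le14\,\mathrm{sd}_p(h)$. Thus $P_ph$ is Lipschitz, and H1 holds with $\kappa=\max(\kappa_0,14)$.

For bounded Lipschitz $h$, differentiation under the expectation gives
$$
\partial_eP_ph(y)=\langle P_p\nabla h(y),\partial_eF(y)\rangle+\sqrt\gamma\,\mathsf E\langle\nabla h(Y),\partial_e\sigma(y)Z\rangle .
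$$
By (20), the last term is at most $7\sqrt{\gamma L}\,\mathrm{sd}_p(\nabla h)$ in absolute value. Using $|\partial_eF-e|\le2\gamma L$ and (21), we get
$$
|\nabla P_ph-Q_p\nabla h|\le2\gamma L\,|Q_p\nabla h|+5\sqrt{\delta_0}\,\mathrm{sd}_p(\nabla h).
$$
Hence H2 and H3 hold with $U_p=\mathrm I$ and $\varepsilon=\delta=25\delta_0$. Theorem 2 completes the proof. ∎

### 7.5 Proof of Corollary 5

The map $y\mapsto y-\gamma b(y)$ has a Lipschitz constant $\varrho$ with $\varrho^2\le1-2\gamma m+\gamma^2L^2\le1-\gamma m$. By Example 4.1, H1–H3 hold with $\kappa=1$, $\delta=0$, $U_p=\mathrm I$ and $\varepsilon=\gamma L$.

The gradient formula in that example also gives $[Qh]\le\sqrt\gamma\,\|\nabla Qh\|\le\varrho[h]$. Expanding the square and using (7),
$$
[u]^2\le\Big(\sum_{k\ge0}[Q^kf]\Big)^2\le\frac{1+\varrho}{1-\varrho}\sum_{k\ge0}[Q^kf]^2\le\frac{4V}{\gamma m}.
$$
Thus $\varepsilon\tau\le4L/m$, and the claim follows from (6). ∎

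### 7.6 Proof of Theorem 6

Assume $\pi(f)=0$ and put $\lambda=\gamma L\le1/d$. Rescale the state space by $\sqrt\gamma$, keeping the same notation. The proposal becomes $y+Z$, and
$$
|\nabla W|\le1,\qquad\|\nabla^2W\|_{\rm op}\le\lambda,\qquad|\nabla\Delta W|\le\lambda .
$$
Let $\bar\alpha(y)=\mathsf E\alpha(y,Z)$. Taylor's formula gives $\mathsf E|W(y+Z)-W(y)|\le1+\lambda d/2\le3/2$. By Jensen's inequality, $\bar\alpha\ge\mathrm e^{-3/2}\ge1/5$.

As in Douc and Robert (2011), consider the kernel of accepted moves,
$$
Rh(y)=\mathsf E[h(y+Z)\alpha(y,Z)]/\bar\alpha(y).
$$
It is reversible for the finite measure $\nu=\bar\alpha\pi$, and $u-Ru=f/\bar\alpha$. Below, $\mathrm{sd}$, $\mathrm{res}$ and $\mathsf{Cov}_y$ refer to $R(y,\cdot)$, and $z=y'-y$ is the increment. The law of $z$ has density at most 5 with respect to the standard Gaussian law.

*Step 1: the assumptions hold with $P_p=Q_p=R$ and $s=1$.* The function $\log\alpha(y,\cdot)$ is 1-Lipschitz. Lemma 10 gives $\mathrm{sd}(h)\le2(R|\nabla h|^2)^{1/2}$.

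The densities involved are locally Lipschitz in $y$, with integrable local bounds, so we may differentiate under the integral at almost every $y$. Let $h$ be bounded and $e$ a unit vector. Differentiating with the endpoint $y'$ fixed gives
$$
\partial_eRh(y)=\mathsf{Cov}_y(h,\langle e,z\rangle+r'_e),\qquad|r'_e|\le|\partial_eW(y)|\le1 .
$$
Hence $|\nabla Rh|\le(\sqrt5+1)\,\mathrm{sd}(h)$. Thus $Rh$ is Lipschitz and H1 holds with $\kappa=4$.

If $h$ is also Lipschitz, differentiating with $z$ fixed gives
$$
\partial_eRh(y)=R\partial_eh(y)+\mathsf{Cov}_y(h,r_e),\qquad|r_e|\le|\partial_eW(y+z)-\partial_eW(y)| .
$$
The variable $\partial_eW(y+Z)-\partial_eW(y)$ has variance at most $\lambda^2$ by the Gaussian Poincaré inequality. Its mean is $\frac12\int_0^1\mathsf E\,\partial_e\Delta W(y+\sqrt tZ)\,\mathrm dt$, which is at most $\lambda/2$ in absolute value. So the second moment of $r_e$ under $R(y,\cdot)$ is at most $25\lambda^2/4\le9\lambda^2$, and
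$$
|\nabla Rh-R\nabla h|\le3\lambda\,\mathrm{sd}(h)\le6\lambda\big(|R\nabla h|+\mathrm{sd}(\nabla h)\big).
$$
If $6\lambda\le1$, then H2 and H3 hold with $U_p=\mathrm I$ and $\varepsilon=\delta=6\lambda$.

*Step 2: a stationary inequality.* We claim that
$$
\nu(\mathrm{res}(u))\le C\,\nu\big((u-Ru)^2\big)+C\lambda\,\nu(\mathrm{sd}^2(u)). \tag{22}
$$
This is trivial if $6\lambda>1$. Otherwise put $\chi_p=(n+1-p)/n$, and apply Theorem 2 to the $R$-chain with the functions
$$
f_p=\chi_pu-\chi_{p+1}Ru=\chi_p(u-Ru)+n^{-1}Ru .
$$
For these functions $u_p=\chi_pu$, and square integrability holds for $\nu$-almost every starting point. Bound $V$ by $\sum_p\mathsf Ef_p^2(X_p)$ and integrate over the starting point with respect to $\nu$. By Proposition 1 and invariance,
$$
\Big(\sum_p\chi_p^2\Big)\nu(\mathrm{res}(u))\le C\Big(\sum_p\chi_p^2\Big)\Big\{\nu\big((u-Ru)^2\big)+\lambda\,\nu(\mathrm{sd}^2(u))\Big\}+\frac Cn\,\nu(u^2).
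$$
Dividing by $\sum_p\chi_p^2$ and letting $n\to\infty$ gives (22).

*Step 3: return to the RWM chain.* We have
$$S=\sum_{p=1}^n\{u(X_p)-Qu(X_{p-1})\}+Qu(X_0)-Qu(X_n).$$
The limits of $\mathsf{Var}\,S/n$ and $\mathsf{Var}(S-M)/n$ therefore exist and equal, respectively,
$$
v_0=\mathsf E\,\mathsf{Var}(u(X_1)\mid X_0),\qquad v_1=\mathsf E\,\mathsf{Var}\big(u(X_1)-\langle a(X_0),\zeta_1\rangle\mid X_0\big).
$$
Conditioning also on $I_1$ shows that $\nu(\mathrm{sd}^2(u))\le v_0$.

Given $X_0=y$, the covariance matrix of $\zeta_1$ is $\bar\alpha(y)\mathsf{Cov}_y(z,z)$, and its covariance with $u(X_1)$ is $\bar\alpha(y)\mathsf{Cov}_y(z,u)$. So $a(y)$ is also the regression coefficient of $u$ under $R(y,\cdot)$. The variable $u(X_1)-u(X_0)-\langle a(X_0),\zeta_1\rangle$ vanishes on rejection. On acceptance it equals $(Ru-u)(X_0)$ plus the centered regression residual. Hence
$$
v_1\le\nu(\mathrm{res}(u))+\nu\big((u-Ru)^2\big).
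$$
Since $\nu((u-Ru)^2)=\pi(f^2/\bar\alpha)\le5\,\mathsf{Var}_\pi f$, the theorem follows from (22). ∎

### 7.7 Auxiliary lemmas

**Lemma 9.** *Let $T$ be a nilpotent linear map on a vector space with a Hilbert seminorm $\|\cdot\|$, and suppose that $\|Tv\|\le\|v\|$ for all $v$. Then*
$$
\|(\mathrm I-T)^{-1/2}v\|^2\le\frac{\pi^2}2\sum_{k\ge0}\|T^kv\|^2 .
$$

*Proof.* After taking a quotient, completing and complexifying, we may assume that $T$ is a contraction on a complex Hilbert space. For $0\le t<1$ let $k_t(z)=(1-z)^{1/2}/(1-tz)$. The identity $\int_0^1(1-tz)^{-2}\,\mathrm dt=(1-z)^{-1}$ gives, for every $v'$,
$$
\langle(\mathrm I-T)^{-1/2}v,v'\rangle=\int_0^1\langle(\mathrm I-tT)^{-1}v,\,k_t(T^*)v'\rangle\,\mathrm dt . \tag{23}
$$
By Hilbert's inequality,
$$
\int_0^1\|(\mathrm I-tT)^{-1}v\|^2\,\mathrm dt\le\sum_{j,k\ge0}\frac{\|T^jv\|\,\|T^kv\|}{j+k+1}\le\pi\sum_{k\ge0}\|T^kv\|^2 .
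$$
By the dilation theorem (Sz.-Nagy et al., 2010, Chapter I), there is a unitary operator $\mathcal U$ on a larger Hilbert space such that $(T^*)^kv'$ is the orthogonal projection of $\mathcal U^kv'$ for all $k\ge0$. The Taylor coefficients of $k_t$ are absolutely summable, so $\|k_t(T^*)v'\|\le\|k_t(\mathcal U)v'\|$. For $0<|\vartheta|<\pi$,
$$
\int_0^1|k_t(\mathrm e^{\mathrm i\vartheta})|^2\,\mathrm dt=\int_0^1\frac{2\sin(|\vartheta|/2)}{1-2t\cos\vartheta+t^2}\,\mathrm dt=\frac{\pi-|\vartheta|}{2\cos(\vartheta/2)}\le\frac\pi2 .
$$
The integral equals 0 at $\vartheta=0$ and 1 at $\vartheta=\pi$. The spectral theorem therefore gives $\int_0^1\|k_t(T^*)v'\|^2\,\mathrm dt\le\frac\pi2\|v'\|^2$. Apply Cauchy–Schwarz in (23) and take the supremum over unit vectors $v'$. ∎

The next lemma is a standard perturbation bound, see Cattiaux and Guillin (2022).

**Lemma 10.** *Let $\ell$ be a probability density with respect to the standard Gaussian law, with $\log\ell$ 1-Lipschitz. Then the variance of any Lipschitz $h$ under this density is at most $4\,\mathsf E[|\nabla h(Z)|^2\ell(Z)]$.*

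*Proof.* Choose $c$ so that $(h-c)\sqrt\ell$ has Gaussian mean zero. In the Gaussian $\mathrm L^2$ norm, the Poincaré inequality gives
$$
\|(h-c)\sqrt\ell\,\|_2\le\|\sqrt\ell\,\nabla h\|_2+\tfrac12\|(h-c)\sqrt\ell\,\|_2 .
$$
All terms are finite, and the variance is at most $\|(h-c)\sqrt\ell\,\|_2^2$. ∎

**Lemma 11.** *Let $K\ge1$ and $\eta>0$. For all sufficiently large $d$ there is a 1-Lipschitz function $\Psi:\mathbb R^d\to\mathbb R$ within Gaussian $\mathrm L^2$ distance $2\eta$ of the function $\Psi_0$ in (19).*

*Proof.* The function $H_{K+1}/\sqrt{K+1}$ is centered and its derivative has Gaussian $\mathrm L^2$ norm 1. Approximate it in the Gaussian Sobolev norm and shrink the result slightly. This gives a smooth centered $\psi$, bounded together with its first two derivatives, such that
$$\|\psi-H_{K+1}/\sqrt{K+1}\|_2\le\eta,\qquad\|\psi'\|_2<1.$$
Put $\Psi_1(z)=d^{-1/2}\sum_i\psi(z_i)$. Then $\|\Psi_1-\Psi_0\|_2\le\eta$.

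Fix $\|\psi'\|_2<r_0<r_1<1$ and a Lipschitz function $\chi$ with values in $[0,1]$, equal to 1 on $[0,r_0]$ and to 0 on $[r_1,\infty)$. Define
$$
\Psi=\chi(|\nabla\Psi_1|)\,\max\{-d^{1/4},\min(\Psi_1,d^{1/4})\}.
$$
The function $|\nabla\Psi_1|$ is Lipschitz with constant $\|\psi''\|_\infty d^{-1/2}$. Hence $|\nabla\Psi|\le r_1+O(d^{-1/4})\le1$ almost everywhere for large $d$.

By the law of large numbers and Chebyshev's inequality, $\mathsf P(\Psi(Z)\ne\Psi_1(Z))\to0$ as $d\to\infty$. Since $|\Psi-\Psi_1|\le|\Psi_1|$ and $\mathsf E\Psi_1^4(Z)$ is bounded in $d$, we conclude that $\|\Psi-\Psi_1\|_2\to0$. ∎
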